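# A Fixed Kernel Width for an Inverse Problem: the Fredholm Estimator on Algebraic, Analytic and Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The FIRE algorithm of Que and Belkin estimates a density ratio $q/p$ by solving a regularized Fredholm equation with a Gaussian kernel. We ask how fast it converges on a compact $d$-dimensional manifold when the kernel width is held fixed and only the regularization parameter is tuned.

The answer depends on how the manifold is embedded. Let the ratio have Sobolev smoothness $s$, and let each sample have $n$ points. For an algebraic embedding the squared error has the minimax order $n^{-2s/(2s+d)}$. For a real analytic embedding it is at most of order $(\log^d n/n)^{2s/(2s+d)}$, and the logarithmic factor cannot be reduced in general. For a $C^\infty$ embedding it is $o((\log\log n/\log n)^{2s})$, and nothing better holds in general.

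The last case is typical. For a Baire-generic smooth embedding and ratio, no choice of the regularization parameter gives a polynomial rate, even a choice made with knowledge of the true ratio.

## 1 Introduction

Importance sampling and covariate shift correction both require the ratio of two densities $q$ and $p$, which are often known only through samples. Que and Belkin [QB] observed that $f=q/p$ solves the integral equation
$$\int k(x,y)f(y)p(y)\,dy=\int k(x,y)q(y)\,dy,$$
and that both sides can be replaced by sample averages. Tikhonov regularization then gives their Fredholm Inverse Regularized Estimator (FIRE). With a Gaussian kernel it has two parameters, the width $t$ and the regularization parameter $\lambda$.

They remark that FIRE converges on $\mathbb R^d$ even for fixed $t$, but that a polynomial rate requires $t\to0$, and they attribute this to the fast decay of the Gaussian spectrum. Their bound for manifolds contains a term proportional to $t$, so it does not give convergence at a fixed width. This suggests a question:

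*On which manifolds does the kernel width have to shrink?*

The embedding of the manifold has no effect on the minimax rate. We show that at a fixed width it decides between an optimal rate and a logarithmic one.

| Embedding | Squared error at fixed width | Sharpness |
|---|---|---|
| algebraic | $n^{-\frac{2s}{2s+d}}$ | minimax |
| real analytic | $(\log^d n/n)^{\frac{2s}{2s+d}}$ | Theorem 3 |
| $C^\infty$ | $o\big((\log\log n/\log n)^{2s}\big)$ | Theorem 4 |

The main idea is as follows. A function in the Gaussian reproducing kernel Hilbert space (RKHS) is a Gaussian times a power series, and taking $\log(1/\lambda)\asymp D\log D$ effectively cuts the series at a degree of order $D$. The approximation error is then $O(D^{-s})$ for every embedding. On an algebraic manifold, polynomials of degree $D$ cannot concentrate below the scale $1/D$, so the sampling error is that of an ordinary series estimator.

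Now suppose that the manifold is very close to the zero set of a polynomial $P$ without lying in it. A large multiple of $P$ reproduces the small deviation between the two, however oscillatory that deviation is, and a small $\lambda$ allows the estimator to use this multiple. An analytic deviation can increase the variance by a factor $\log^d D$. A smooth deviation can make the estimated importance weights explode.

Our contributions are these.

1. We prove the three upper bounds in the table for every $s>0$. In particular, the width need not shrink on analytic manifolds.
2. We construct analytic tori showing that the factor $\log^d n$ is sharp.
3. We prove that for generic smooth embeddings of any compact manifold the width does have to shrink, and we identify the worst-case rate when it does not.

## 2 Related work

Regularized kernel estimators of density ratios have been analyzed when the ratio belongs to the RKHS or satisfies a source condition [KSS, NZP, LFSG]. For a fixed Gaussian kernel, a source condition of power type forces infinite smoothness. Local methods attain optimal or nearly optimal rates for ratios of finite smoothness [Kp, HM]. For FIRE on a manifold with $s=2$, the rate given in [QB] is $n^{-2/(d+7)}$, with $t\to0$.

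In regression, Gaussian kernels with a shrinking width adapt to the intrinsic dimension without any algebraic or analytic assumption [YZ, YD, HS, LSY]. For a fixed width, the approximation error decays only logarithmically in the RKHS norm [SZ, Be]. The closest statistical results to ours are those of Lin and Reimherr [LR] and of Dommel and Lakshmanan [DL]. They offset this slow decay by exponentially small regularization, and obtain minimax and polynomial rates, respectively, for regression on Euclidean domains. We use the same idea. To our knowledge, neither the dependence of the rate on the embedding nor lower bounds like Theorems 3 and 4 have appeared before.

The closest geometric results concern low-rank approximation of the Gaussian kernel. The rank needed for accuracy $\alpha$ is bounded by a power of $\log(1/\alpha)$, with exponent about $5d/2$ on manifolds satisfying derivative bounds [ABRN] and exponent $d$ on algebraic varieties [AP]. We need a pointwise estimate, namely a bound on the maximal leverage score. The relation between leverage scores and Christoffel functions is discussed in [PBV], and our passage from leverage to sampling error follows the standard argument for regression [FS].

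We also draw on polynomial approximation. The algebraic case rests on the tangential Markov inequality of [BLMT]. Polynomials are known to behave badly on some transcendental analytic curves [BBLT] and on some smooth curves [DF], and those examples motivated our constructions. That the Gaussian RKHS contains functions vanishing on a given algebraic set is used, for other purposes, in [KO].

## 3 Settings and Algorithms

### 3.1 Some preliminaries

Let $M$ be a compact connected $C^\infty$ Riemannian manifold without boundary, of dimension $d\ge1$. Densities and integrals refer to its volume measure, normalized to have mass one. We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the usual norms on $M$, and
$$\|f\|_{2,p}^2=\int f^2p,\qquad \|f\|_{W_2^s}=\|(I-\Delta)^{s/2}f\|_2 .$$

The algorithm sees a point $x\in M$ through a $C^\infty$ embedding $\iota:M\to\mathbb R^N$. Necessarily $N>d$. We call $\iota$ *analytic* if its image is a real analytic submanifold. We call it *algebraic* if its image is a connected component of a nonsingular real algebraic variety. Spheres, tori of revolution and rotation groups are algebraic in their usual embeddings.

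Let $\mathcal H$ be the RKHS of $k(y,y')=\exp(-|y-y'|^2/2t)$ on $\mathbb R^N$. The width is fixed, so after rescaling $\iota$ we take $t=1$. Multiplying $k$ by a constant only rescales $\lambda$. For $x\in M$ and $h\in\mathcal H$ we abbreviate $k_x=k(\iota(x),\cdot)$ and $h(x)=h(\iota(x))$.

The data $\mathbf z$ consist of independent points $x_1,\dots,x_n\sim p$ and $x_1',\dots,x_n'\sim q$. Put
$$\mathcal K_p=\int k_x\otimes k_x\,p(x)\,dx,\qquad \mathcal K_{\mathbf z}=\frac1n\sum_i k_{x_i}\otimes k_{x_i},\qquad \mu_{\mathbf z}=\frac1n\sum_j k_{x_j'} .$$
Thus $\langle h,\mathcal K_ph\rangle_{\mathcal H}=\|h\|_{2,p}^2$ and $\|\mu_{\mathbf z}\|_{\mathcal H}\le1$.

### 3.2 The FIRE algorithm

We study the Type I estimator analyzed in [QB],
$$f_{\lambda,\mathbf z}=\arg\min_{f\in\mathcal H}\ \frac1n\sum_i\big((\mathcal K_{\mathbf z}f)(x_i)-\mu_{\mathbf z}(x_i)\big)^2+\lambda\|f\|_{\mathcal H}^2 .$$
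It equals $g_\lambda(\mathcal K_{\mathbf z})\mu_{\mathbf z}$, where $g_\lambda(\sigma)=\sigma^2/(\sigma^3+\lambda)$. Throughout,
$$\alpha=\lambda^{1/3},\qquad r_\lambda(\sigma)=1-\sigma g_\lambda(\sigma)\in[0,1].$$
Factoring $\sigma^3+\alpha^3$ gives, for $\sigma\ge0$,
$$(\sigma+\alpha)g_\lambda(\sigma)\le\tfrac43,\qquad(\sigma+\alpha)r_\lambda(\sigma)^2\le\tfrac43\alpha. \tag{1}$$
Also $g_\lambda\le1/\alpha$, so
$$\|f_{\lambda,\mathbf z}\|_\infty\le\|f_{\lambda,\mathbf z}\|_{\mathcal H}\le1/\alpha. \tag{2}$$

In matrix form, with $\mathbf K_{ij}=k_{x_i}(x_j)/n$,
$$f_{\lambda,\mathbf z}=\frac1n\sum_i v_ik_{x_i},\qquad \mathbf v=(\mathbf K^3+\lambda I)^{-1}\mathbf K\,\big(\mu_{\mathbf z}(x_i)\big)_{i\le n}. \tag{3}$$
Almost surely the $x_i$ are distinct, and then $\mathbf K$ is invertible. Hence (3) extends continuously to $\lambda\in[0,\infty]$. The case $\lambda=0$ corresponds to $g_0(0)=0$ and $g_0(\sigma)=1/\sigma$ for $\sigma>0$.

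## 4 Theoretical analysis: convergence rates for a fixed width

### 4.1 Assumptions

Fix $s>0$ and $\Gamma\ge2$. Let $\mathcal F$ be the set of pairs of densities $(p,q)$ on $M$ with
$$\Gamma^{-1}\le p\le\Gamma,\qquad\|q/p\|_{W_2^s}\le\Gamma .$$
Neither density has to be smooth, and the class does not depend on $\iota$. The risk of FIRE with the best regularization parameter is
$$R_n(\iota)=\inf_{\lambda\in[0,\infty]}\ \sup_{(p,q)\in\mathcal F}\mathbb E\,\|f_{\lambda,\mathbf z}-q/p\|_{2,p}^2 .$$
The case $p=1$ is density estimation. The classical lower bound [Ts], applied in a chart, therefore shows that no estimator has maximal risk of smaller order than $n^{-2s/(2s+d)}$.

### 4.2 Main Theorems

#### 4.2.1 Upper bounds

**Theorem 1.** *Let $\lambda=D^{-6D}$, where $D$ is the integer part of*

1. *$n^{1/(2s+d)}$, if $\iota$ is algebraic;*
2. *$(n/\log^d n)^{1/(2s+d)}$, if $\iota$ is analytic;*
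3. *$A\log n/\log\log n$, with any fixed $A>0$, if $\iota$ is $C^\infty$.*

*There is a constant $C$, depending only on $M,\iota,s,\Gamma$, with the following property. For every $\delta\in(0,1)$, all sufficiently large $n$, and all $(p,q)\in\mathcal F$, with probability at least $1-\delta$,*
$$\|f_{\lambda,\mathbf z}-q/p\|_{2,p}^2\le C\delta^{-1}D^{-2s}.$$
*If $s>1/2$, and for every $s>0$ in case 3, the expected squared error is at most $CD^{-2s}$ for large $n$.*

**Corollary 2.** *Let $s>1/2$. In the three cases, respectively,*
$$R_n(\iota)\asymp n^{-\frac{2s}{2s+d}},\qquad R_n(\iota)=O\Big(\big(\tfrac{\log^dn}{n}\big)^{\frac{2s}{2s+d}}\Big),\qquad R_n(\iota)=o\Big(\big(\tfrac{\log\log n}{\log n}\big)^{2s}\Big).$$

*Proof.* Apply Theorem 1 and, in the first case, the minimax lower bound. In the third case $A$ is arbitrary and $C$ does not depend on it. ∎

#### 4.2.2 Lower bounds

Neither of the last two bounds can be improved by a prescribed factor tending to zero, however slowly.

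**Theorem 3.** *Let $s>0$, $d\ge1$ and $0<\varepsilon_n\to0$. There is an analytic embedding $\iota$ of the flat torus $(\mathbb R/2\pi\mathbb Z)^d$ in $\mathbb R^{4d}$ such that, for infinitely many $n$,*
$$R_n(\iota)>\varepsilon_n\Big(\frac{\log^dn}{n}\Big)^{\frac{2s}{2s+d}}.$$

For the next theorem, let $\mathrm{Emb}$ be the space of $C^\infty$ embeddings $M\to\mathbb R^N$ with the $C^\infty$ topology, and assume it is nonempty. Let $\mathcal Q$ be the set of densities with $\frac12\le q\le\frac32$ and $\|q\|_{W_2^s}\le\Gamma$, with the $W_2^s$ topology. The product $\mathrm{Emb}\times\mathcal Q$ is an open subset of a complete metric space, so Baire's theorem applies to it.

**Theorem 4.** *Let $s>0$, $0<\varepsilon_n\to0$ and $p=1$. For every $(\iota,q)$ in a dense $G_\delta$ subset of $\mathrm{Emb}\times\mathcal Q$,*
$$\limsup_{n\to\infty}\ \mathbb P\left(\min_{\lambda\in[0,\infty]}\|f_{\lambda,\mathbf z}-q\|_2^2>\varepsilon_n\Big(\frac{\log\log n}{\log n}\Big)^{2s}\right)=1. \tag{4}$$

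**Remark 1: parameter selection.** The minimum in (4) is inside the probability. The bound therefore applies to cross-validation and to every other data-dependent choice of $\lambda$.

**Remark 2: subsequences.** The upper limit in (4) cannot be replaced by a limit. Analytic embeddings are dense (Section 5.4.1). By Theorem 1, Lemma 6 and Baire's theorem, a generic pair also has a sequence of sample sizes along which the best error is within a logarithmic factor of the minimax rate.

**Remark 3: scope.** The lower bounds concern FIRE as defined above, without truncation of its output. The upper bounds assume exact arithmetic. The values of $\lambda$ in cases 1 and 2 are smaller than any power of $n$, so shrinking $t$ may still be preferable numerically.

## 5 Proofs of Theorems

Constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$, $\lambda$, the sample, or a polynomial degree that tends to infinity.

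### 5.1 Basics about the RKHS and polynomials

Let $\gamma(y)=e^{-|y|^2/2}$. The space $\mathcal H$ consists of the functions $h=\gamma\sum_ac_ay^a$ for which $\|h\|_{\mathcal H}^2=\sum_aa!\,c_a^2$ is finite, where $a$ runs over multi-indices [SHS]. We use three consequences.

First, by the Cauchy–Schwarz inequality, $h$ extends to an entire function with
$$|h(y)|\le e^{|y|^2}\|h\|_{\mathcal H},\qquad y\in\mathbb C^N. \tag{5}$$
In particular, on a bounded set each derivative of $h$ is $O(\|h\|_{\mathcal H})$.

Second, if $F$ is a polynomial of degree at most $D$ and $|F|_1$ is the sum of the moduli of its coefficients, then
$$\|\gamma F\|_{\mathcal H}\le\sqrt{D!}\,|F|_1. \tag{6}$$

Third, let $F_D=\sum_{|a|\le D}c_ay^a$. On a fixed real ball $|y|\le\rho$, for all large $D$,
$$|h-\gamma F_D|\le\Big(\sum_{j>D}\frac{\rho^{2j}}{j!}\Big)^{1/2}\|h\|_{\mathcal H}\le D^{-D/3}\|h\|_{\mathcal H}. \tag{7}$$

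We also need some classical inequalities. All cubes are parallel to the axes.

**Lemma 5.** *Let $F$ be a polynomial of degree at most $K$ on $\mathbb R^d$, $K\ge1$, and let $Q$ be a closed cube with center $u_Q$ and side $\ell$.*

*(a) $F(u_Q)^2\le(2K+2)^d|Q|^{-1}\int_QF^2$ and $\sup_QF^2\le(K+1)^{2d}|Q|^{-1}\int_QF^2$.*

*(b) If every point of $Q$ is within $c_d\ell K^{-2}$ of a set $Z\subset Q$, then $\sup_Q|F|\le2\sup_Z|F|$.*

*(c) If $Q\subset[-1,1]^d$ and $\ell=1/2$, then $\sup_{[-1,1]^d}|F|\le16^{dK}\sup_Q|F|$.*

*(d) If $v$ is holomorphic and bounded by $H$ on the polydisc of radius $\varrho\ge2$ about $0$, then its Taylor polynomial of degree $K$ approximates it within $H\varrho^{-K}$ on $[-1,1]^d$.*

*Proof.* For (a), expand in products of Legendre polynomials $L_j$, and use $(2j+1)L_j(0)^2\le2$ and $|L_j|\le1$. Part (b) follows from Markov's inequality $\sup_Q|\partial_iF|\le2K^2\ell^{-1}\sup_Q|F|$. For (c), apply Chebyshev's growth bound in each variable, with $T_K(8)\le16^K$. For (d), Cauchy's estimate for $\zeta\mapsto v(\zeta u)$ bounds the homogeneous part of degree $j$ by $H\varrho^{-j}$. ∎

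**Lemma 6.** *Fix $n$. The risk $R_n(\iota)$ is lower semicontinuous under uniform convergence of embeddings. For $p=1$ and any $c$, the probability that $\min_\lambda\|f_{\lambda,\mathbf z}-q\|_2^2>c$ is lower semicontinuous on $\mathrm{Emb}\times\mathcal Q$. The same holds with $<c$ in place of $>c$.*

*Proof.* Fix a sample in $M$ with distinct $x_i$. By (3), the map $(\iota,\lambda)\mapsto f_{\lambda,\mathbf z}\circ\iota\in C(M)$ is continuous, including at $\lambda=0$ and $\lambda=\infty$. Fatou's lemma shows that each expected loss is lower semicontinuous in $(\iota,\lambda)$. This property is preserved by the supremum over $\mathcal F$ and by the infimum over the compact set $[0,\infty]$.

By the same compactness, $\min_\lambda\|f_{\lambda,\mathbf z}-q\|_2^2$ is continuous in $(\iota,q)$. The law of $\mathbf z$ is continuous in $q$ in total variation. Fatou's lemma for indicators gives the remaining claims. ∎

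### 5.2 Proof of Theorem 1

The embedding affects the rate through one quantity. Let $\mathcal N(\alpha)$ be the smallest number $\mathcal N\ge1$ such that
$$\|h\|_\infty^2\le\mathcal N\big(\Gamma^{-1}\|h\|_2^2+\alpha\|h\|_{\mathcal H}^2\big)\qquad\text{for all }h\in\mathcal H. \tag{8}$$
We first derive the theorem from Lemmas 7–9 below.

*Proof of Theorem 1.* Here $\alpha=D^{-2D}$. Lemma 8 gives $\mathcal N(\alpha)\lesssim D^d$ in case 1 and $\mathcal N(\alpha)\lesssim(D\log D)^d$ in case 2. In case 3 we have $\alpha\ge n^{-2A}$ for large $n$, so $\mathcal N(\alpha)\le C_A\sqrt n$. In every case, $\mathcal N(\alpha)/n\le CD^{-2s}$ for large $n$, with $C$ independent of $A$.

Take $h$ from Lemma 7, applied to $q/p$. Then $\|h\|_{2,p}\lesssim1$ and $\alpha\|h\|_{\mathcal H}^2\le C^{2D}D^{-D}\lesssim D^{-2s}$. Lemma 9 gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_\alpha}\|f_{\lambda,\mathbf z}-q/p\|_{2,p}^2\big]\lesssim D^{-2s},\qquad\mathbb P(\mathcal E_\alpha^c)\to0,$$
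uniformly over $\mathcal F$. The first claim follows from Markov's inequality.

By (2), the complement of $\mathcal E_\alpha$ contributes at most $Ce^{4D\log D}\mathcal N(\alpha)e^{-cn/\mathcal N(\alpha)}$ to the expectation. This is $o(D^{-2s})$ when $s>1/2$, because $n/\mathcal N(\alpha)\gtrsim D^{2s}$. In case 3 it is $o(D^{-2s})$ for every $s$, because $n/\mathcal N(\alpha)\ge\sqrt n/C_A$. ∎

#### 5.2.1 Bound for the approximation error

**Lemma 7.** *Let $\iota$ be any $C^\infty$ embedding and let $\|f\|_{W_2^s}\le\Gamma$. For every integer $D\ge1$ there is $h\in\mathcal H$ with $\|f-h\|_2\le CD^{-s}$ and $\|h\|_{\mathcal H}\le C^DD^{D/2}$.*

*Proof.* Choose $\rho\ge1$ with $\iota(M)\subset(-\rho,\rho)^N$. The substitution $y_i=\rho\cos\theta_i$ identifies $M$ with a smooth submanifold $M'$ of $(0,\pi)^N\subset\mathbb T^N$. Put $s'=s+(N-d)/2$.

The trace theorem states that restriction $W_2^{s'}(\mathbb T^N)\to W_2^s(M')$ is bounded and has a bounded right inverse. (Iterate the hyperplane case [Ta, Ch. 4] in charts.) So $f/\gamma$ has an extension $u$ with $\|u\|_{W_2^{s'}}\lesssim1$. After a cutoff and reflections, $u$ is even in each variable.

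Let $u_K$ be the Fourier sum of $u$ over frequencies of $\ell^1$ norm at most $K$. By evenness, $u_D$ is a combination of products of Chebyshev polynomials in the $y_i/\rho$, with bounded coefficients. It is therefore a polynomial $F(y)$ of degree at most $D$ with $|F|_1\le C^D$. By (6), $h=\gamma F$ satisfies the norm bound.

A trigonometric polynomial $v$ of degree at most $K$ equals $v*V_K$, where $V_K$ is the kernel of a smooth frequency cutoff and $|V_K(\theta)|\lesssim K^N(1+K|\theta|)^{-N-1}$. Hence $|v|^2\lesssim|v|^2*|V_K|$. A ball of radius $r$ meets $M'$ in volume $O(r^d)$, so the integral over $M'$ of any translate of $|V_K|$ is $O(K^{N-d})$. Thus
$$\|v\|_{L_2(M')}\lesssim K^{(N-d)/2}\|v\|_{L_2(\mathbb T^N)}.$$
Applying this to the dyadic pieces of $u-u_D$ gives
$$\|u-u_D\|_{L_2(M')}\lesssim\sum_{j\ge0}(2^jD)^{(N-d)/2}(2^jD)^{-s'}\lesssim D^{-s}.\qquad∎$$

#### 5.2.2 Bound for the sampling error

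**Lemma 8.** *The following hold for large integers $D$ and small $\alpha$.*

1. *If $\iota$ is algebraic, then $\mathcal N(D^{-2D})\lesssim D^d$.*
2. *If $\iota$ is analytic, then $\mathcal N(\alpha)\lesssim\log^d(1/\alpha)$.*
3. *For every $\iota$ and every $\epsilon>0$, $\mathcal N(\alpha)\le C_\epsilon\alpha^{-\epsilon}$.*

*Proof.* (1) The tangential Markov inequality [BLMT] states that on a compact smooth algebraic submanifold without boundary, every polynomial $F$ satisfies $\|\nabla_{\rm tan}F\|_\infty\le C\deg(F)\|F\|_\infty$. So if $\deg F\le3D$, then $|F|$ is at least half its maximum on a geodesic ball of radius $c/D$. This gives $\|F\|_\infty^2\lesssim D^d\|F\|_2^2$.

The same inequality holds for $\gamma F$, since $\gamma\asymp1$ on $\iota(M)$. By (7), every $h$ is uniformly within $(3D)^{-D}\|h\|_{\mathcal H}\le\sqrt\alpha\,\|h\|_{\mathcal H}$ of such a function, where $\alpha=D^{-2D}$. This proves (8) with $\mathcal N\lesssim D^d$.

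(2) By compactness, every $x\in M$ is the center of a chart $\varphi_x:[-1,1]^d\to M$ with two properties, both uniform in $x$. Its volume density is bounded above and below, and $\iota\circ\varphi_x$ has a bounded holomorphic extension to the polydisc of radius 2.

By (5) and Lemma 5(d), $h\circ\varphi_x$ is within $C2^{-K}\|h\|_{\mathcal H}$ of a polynomial of degree $K$. The first inequality of Lemma 5(a) gives
$$h(x)^2\lesssim K^d\big(\|h\|_2^2+4^{-K}\|h\|_{\mathcal H}^2\big).$$
Take $K=\lceil\log(1/\alpha)\rceil$. The constant depends only on $d$, $\Gamma$ and the stated bounds for the charts.

(3) By (5), $\|h\|_{W_2^m}\le C_m\|h\|_{\mathcal H}$ for every $m$. For $m>d$, Sobolev embedding and interpolation give
$$\|h\|_\infty^2\le C_m\|h\|_2^{2(1-d/m)}\|h\|_{\mathcal H}^{2d/m}\le C_m\alpha^{-d/m}\big(\|h\|_2^2+\alpha\|h\|_{\mathcal H}^2\big).\qquad∎$$

**Lemma 9.** *Let $(p,q)\in\mathcal F$, and let $\mathcal E_\alpha$ be the event*
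$$\tfrac12(\mathcal K_p+\alpha)\preceq\mathcal K_{\mathbf z}+\alpha\preceq\tfrac32(\mathcal K_p+\alpha).$$
*Then $\mathbb P(\mathcal E_\alpha^c)\le C\mathcal N(\alpha)e^{-cn/\mathcal N(\alpha)}$. Moreover, for every $h\in\mathcal H$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E_\alpha}\|f_{\lambda,\mathbf z}-h\|_{2,p}^2\big]\lesssim\|q/p-h\|_{2,p}^2+\alpha\|h\|_{\mathcal H}^2+\frac{\mathcal N(\alpha)}n\big(1+\|h\|_{2,p}^2\big).$$

*Proof.* Write $\mathcal N=\mathcal N(\alpha)$ and $Z_x=(\mathcal K_p+\alpha)^{-1/2}k_x$. By (8) and duality, $\|Z_x\|_{\mathcal H}^2\le\mathcal N$ for all $x$.

We use the following case of the operator Bernstein inequality [Mi; Tr, Ch. 7]. If $Z_1,\dots,Z_n$ are i.i.d. vectors in a separable Hilbert space, with $\|Z_i\|^2\le\mathcal N$, $\mathcal N\ge1$ and $\Sigma=\mathbb EZ_i\otimes Z_i\preceq I$, then
$$\mathbb P\Big(\Big\|\frac1n\sum_iZ_i\otimes Z_i-\Sigma\Big\|>\frac12\Big)\le C\mathcal Ne^{-cn/\mathcal N}$$
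with absolute constants. Applied to the $Z_{x_i}$, this is the first claim.

Put $\xi=\mu_{\mathbf z}-\mathcal K_{\mathbf z}h$, so that $f_{\lambda,\mathbf z}-h=g_\lambda(\mathcal K_{\mathbf z})\xi-r_\lambda(\mathcal K_{\mathbf z})h$. On $\mathcal E_\alpha$, the bounds (1) give
$$\|f_{\lambda,\mathbf z}-h\|_{2,p}\le\sqrt2\,\|(\mathcal K_{\mathbf z}+\alpha)^{1/2}(f_{\lambda,\mathbf z}-h)\|_{\mathcal H}\lesssim\|(\mathcal K_p+\alpha)^{-1/2}\xi\|_{\mathcal H}+\sqrt\alpha\,\|h\|_{\mathcal H}.$$
Finally,
$$(\mathcal K_p+\alpha)^{-1/2}\xi=\frac1n\sum_jZ_{x_j'}-\frac1n\sum_ih(x_i)Z_{x_i}.$$
The variance of this vector is at most $\mathcal N(1+\|h\|_{2,p}^2)/n$. Its mean is $\int Z_x\,(q/p-h)(x)\,p(x)\,dx$, which has norm at most $\|q/p-h\|_{2,p}$ because $\Sigma\preceq I$. ∎

### 5.3 Proof of Theorem 3

Let $M=(\mathbb R/2\pi\mathbb Z)^d$. A function $w$ holomorphic near the unit circle defines an analytic embedding
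$$\iota_w(\theta)=\big(z_1,w(z_1),\dots,z_d,w(z_d)\big)\in\mathbb C^{2d}=\mathbb R^{4d},\qquad z_l=e^{i\theta_l}.$$

We add to $w$ a ripple of frequency $\nu$ and amplitude $e^{-\nu}$. The estimator then has access to bands of frequencies around about $\log\nu$ multiples of $\nu$ in each variable. All these bands contribute variance, while the gaps between them leave the worst-case bias unchanged.

**Lemma 10.** *Let $w_0$ be a polynomial of degree $m\ge1$. Put $w=w_0+e^{-\nu}z^\nu$ and $n=\lceil\nu^{2s+d}\log^d\nu\rceil$. There is $c>0$, independent of $\nu$, such that $R_n(\iota_w)\ge c\nu^{-2s}$ for all large even $\nu$.*

*Proof of Theorem 3.* In Lemma 10 we have $\nu^{-2s}\asymp(\log^dn/n)^{2s/(2s+d)}$. Start from $w_0(z)=z$ and define $w_j=w_{j-1}+e^{-\nu_j}z^{\nu_j}$ inductively. Since $\varepsilon_n\to0$, every sufficiently large even $\nu_j>\nu_{j-1}$ makes $\iota_{w_j}$ satisfy the strict inequality of the theorem at the corresponding sample size $n_j$.

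By Lemma 6, this inequality persists in a uniform neighborhood of $\iota_{w_j}$. Choose the later $\nu_i$ so large that the limit embedding lies in all these neighborhoods. The limit $w=z+\sum_je^{-\nu_j}z^{\nu_j}$ is holomorphic for $|z|<e$, so $\iota_w$ is analytic. ∎

*Proof of Lemma 10.* Take $p=1$, and set
$$D=\lfloor\nu/(4m)\rfloor,\qquad\alpha_0=D^{-D/4},\qquad\text{so that}\quad\log(1/\alpha_0)\sim\frac{\nu\log\nu}{16m}.$$
The images of the $\iota_w$ lie in a ball independent of $\nu$.

**The case $\alpha\ge\alpha_0$.** By (2) and (7), $f_{\lambda,\mathbf z}$ is uniformly within $D^{-D/12}$ of $\gamma F$ for some polynomial $F$ of degree at most $D$. Each real coordinate of $\iota_w$ has its $\theta_1$-frequencies in $\nu\mathbb Z+[-m,m]$. Hence those of $F\circ\iota_w$ lie in $\nu\mathbb Z+[-\nu/4,\nu/4]$. It follows that $(\gamma F)\circ\iota_w$ is orthogonal to the bounded function
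$$\phi(\theta)=\cos(\nu\theta_1/2)\big/\gamma(\iota_w(\theta)).$$

The densities $q_\pm=1\pm\nu^{-s}\cos(\nu\theta_1/2)$ satisfy $(1,q_\pm)\in\mathcal F$ and $\int(q_+-q_-)\phi\ge\nu^{-s}$. One of them, call it $q$, therefore has $|\int q\phi|\ge\nu^{-s}/2$. For this $q$ and every sample, $\|f_{\lambda,\mathbf z}-q\|_2\gtrsim\nu^{-s}$.

**The case $\alpha\le\alpha_0$.** Take $q=1$ and $c_1=1/(100dm)$. Denote the coordinates of $\mathbb C^{2d}$ by $(z_l,\zeta_l)_{l\le d}$. For integer vectors $a,b$ with $1\le a_l\le c_1\nu$ and $0\le b_l\le c_1\log\nu$, define
$$F_{a,b}=\operatorname{Re}\prod_{l=1}^dz_l^{a_l}\big(e^\nu(\zeta_l-w_0(z_l))\big)^{b_l}.$$
On the torus $F_{a,b}=\cos((a+\nu b)\cdot\theta)$, and these functions are orthogonal.

The degree of $F_{a,b}$ is at most $dc_1(\nu+m\log\nu)$, and $|F_{a,b}|_1\le2^{dc_1\nu}(Ce^\nu)^{dc_1\log\nu}$. By (6), $\|\gamma F_{a,b}\|_{\mathcal H}\le\exp(2dc_1\nu\log\nu)$ for large $\nu$. Let $V$ be the span of the $\gamma F_{a,b}$. Then $\dim V\asymp(\nu\log\nu)^d$, and orthogonality gives
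$$\|h\|_{\mathcal H}^2\lesssim\dim V\cdot e^{4dc_1\nu\log\nu}\|h\|_2^2,\qquad h\in V.$$
Since $4dc_1<1/(16m)$, for large $\nu$ we obtain
$$\langle h,\mathcal K_ph\rangle_{\mathcal H}\ge3\alpha_0\|h\|_{\mathcal H}^2,\qquad h\in V. \tag{9}$$

The charts $u\mapsto\theta+u/4$ satisfy the bounds in the proof of Lemma 8(2) uniformly in $\nu$. Hence $\mathcal N(\alpha_0)\lesssim(\nu\log\nu)^d$, and Lemma 9 gives $\mathbb P(\mathcal E_{\alpha_0})\ge1/2$ for large $\nu$. This event depends only on $x_1,\dots,x_n$. Condition on these points and assume it holds.

By (9), $\langle h,\mathcal K_{\mathbf z}h\rangle\ge\alpha_0\|h\|_{\mathcal H}^2$ on $V$. So the span $W$ of the eigenvectors of $\mathcal K_{\mathbf z}$ with eigenvalues at least $\alpha_0$ has $\dim W\ge\dim V$. For $h\in W$,
$$\langle h,\mathcal K_ph\rangle\ge\tfrac23\langle h,\mathcal K_{\mathbf z}h\rangle-\tfrac13\alpha_0\|h\|_{\mathcal H}^2\ge\tfrac13\langle h,\mathcal K_{\mathbf z}h\rangle.$$
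Let $G=g_\lambda(\mathcal K_{\mathbf z})$. Its square root preserves $W$, and $\sigma g_\lambda(\sigma)\ge1/2$ for $\sigma\ge\alpha_0\ge\alpha$. Therefore $G^{1/2}\mathcal K_pG^{1/2}$ has at least $\dim V$ eigenvalues that are at least $1/6$.

The positive integral operator $S$ on $L_2(M)$ with kernel $S(x,x')=\langle k_x,Gk_{x'}\rangle_{\mathcal H}$ has the same nonzero eigenvalues. Since $f_{\lambda,\mathbf z}=n^{-1}\sum_jS(\cdot,x_j')$, the conditional variance of $f_{\lambda,\mathbf z}$ in $L_2(M)$ equals
$$\frac{\|S\|_{\rm HS}^2-\|S1\|_2^2}n\ \ge\ \frac{\|S\|_{\rm HS}^2-\|S\|_{\rm op}^2}n\ \ge\ \frac{\dim V-1}{36n}\ \gtrsim\ \nu^{-2s}.$$
Mean squared error is at least variance, so the bound holds in this case too. ∎

### 5.4 Proof of Theorem 4

Let $\mathcal G_j$ be the set of pairs $(\iota,q)$ for which the probability in (4) exceeds $1-1/j$ for some $n\ge j$. It is open by Lemma 6, and (4) holds on $\bigcap_j\mathcal G_j$. By Baire's theorem it suffices to prove that each $\mathcal G_j$ is dense.

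Fix $j$ and a nonempty open set of pairs. We may assume that it is a product of a $C^m$ ball of embeddings, for some $m\ge1$, and an open subset of $\mathcal Q$. We will show that for large $n$ it contains a pair $(\iota_n,q_n)\in\mathcal G_j$. Constants may depend on all the choices made before $n$.

#### 5.4.1 Construction of the embedding

By the Nash–Tognoli theorem [BCR, Ch. 14], every compact smooth manifold without boundary is diffeomorphic to a nonsingular real algebraic set. Identify $M$ with such a set. By Weierstrass approximation in $C^m$, our ball contains an embedding $\iota_0$ given by polynomials. In particular $\iota_0$ is analytic.

The Hilbert function of a $d$-dimensional algebraic set is $O(D^d)$. Hence the spaces
$$V_D=\{(\gamma F)\circ\iota_0:\deg F\le D\}\qquad\text{satisfy}\qquad\dim V_D\lesssim D^d. \tag{10}$$
Since $N>d$, some nonzero polynomial vanishes on $\iota_0(M)$. Let $P$ be one of least degree. Its gradient cannot vanish identically on $\iota_0(M)$.

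We can therefore choose a unit vector $\mathbf e$ and a small analytic chart, identified with $U=[-1,1]^d$, such that $\partial_{\mathbf e}P>0$ on $\iota_0(U)$. After shrinking and rescaling the chart, $\iota_0$ has a bounded holomorphic extension to the polydisc of radius $\varrho=16^{2d}$.

In the interior of $U$ fix two disjoint closed cubes $Q_*,Q_0$ of side $1/2$, and distinct points $u_1,\dots,u_B$ outside them. The constant $B$ is chosen in Section 5.4.3. For $1\le l\le B$, let $Q_l$ be the cube of volume $1/n$ centered at $u_l$.

For $0\le l\le B$, choose a smooth $\chi_l:M\to[0,1]$ that equals 1 on $Q_l$, vanishes outside its $n^{-2}$-neighborhood, and has $\|\chi_l\|_{C^m}\lesssim n^{2m}$. Set
$$\kappa=2d+2,\qquad\tau=\max(2m+1,3\kappa),\qquad\eta=n^{-\tau},\qquad\alpha_n=\eta^8/n,$$
and define
$$\iota_n=\iota_0+\eta\,\beta\,\mathbf e,\qquad\beta=n^{-\kappa}\chi_0+\sum_{l=1}^B\chi_l .$$
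Thus $Q_*$ is left in place, $Q_0$ becomes a very low plateau, and $Q_1,\dots,Q_B$ become needles that are $n^\kappa$ times higher. Since $\|\iota_n-\iota_0\|_{C^m}\lesssim1/n$, the map $\iota_n$ is an embedding in our ball for large $n$. From now on FIRE is computed with $\iota_n$.

#### 5.4.2 Bound for large $\lambda$

**Lemma 11.** *For large $n$ there is $q_n$ in the given open subset of $\mathcal Q$ such that, for every sample and every $\alpha\ge\alpha_n$,*
$$\|f_{\lambda,\mathbf z}-q_n\|_2\gtrsim(\log\log n/\log n)^s.$$

*Proof.* Let $D=\lceil30\tau\log n/\log\log n\rceil$, so that $D^{-D/3}/\alpha_n\le1/n$ for large $n$. On $Q_*$ we have $\iota_n=\iota_0$. By (2) and (7), $f_{\lambda,\mathbf z}$ is therefore within $1/n$ of $V_D$ in $L_2(Q_*)$.

For any $J$ we can place in $Q_*$ smooth functions $\psi_1,\dots,\psi_J$ with disjoint supports and mean zero, such that $|\psi_i|\le1$, $\|\psi_i\|_2^2\asymp1/J$, and their derivatives of order $b$ are $O(J^{b/d})$. Let $\psi=\sum_i\pm\psi_i$ with independent fair signs. By orthogonality, the mean squared distance from $\psi$ to $V_D$ in $L_2(Q_*)$ is at least
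$$\sum_i\|\psi_i\|_2^2-\dim V_D\cdot\max_i\|\psi_i\|_2^2\ \ge\ c-C\dim V_D/J .$$
Take $J$ to be a large constant multiple of $D^d$. By (10), some choice of signs gives a distance bounded below by a positive constant. Also $|\psi|\le1$, and $\|\psi\|_{W_2^s}\lesssim D^s$ by interpolation between integer orders.

Choose $q_0$ in the given open set. Mixing it slightly with the constant 1, we may assume that it satisfies the inequalities defining $\mathcal Q$ with a positive margin. For a small constant $c_2$, both densities $q_0\pm c_2D^{-s}\psi$ then lie in the open set. By the triangle inequality, one of them is at distance $\gtrsim D^{-s}$ from $V_D$ in $L_2(Q_*)$. Take it as $q_n$. ∎

#### 5.4.3 Bound for small $\lambda$

Draw the samples from $p=1$ and $q_n$. Let $\mathcal A$ be the event that

1. every ball of radius $n^{-1/(2d)}$ in $M$ contains some $x_i$;
2. the $x_i$ are at mutual distances at least $n^{-3}$;
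3. no $x_i$ lies in $\operatorname{supp}\chi_l\setminus Q_l$, for any $l$;
4. some needle $Q_l$, $l\ge1$, contains a point of the $q$-sample and no point of the $p$-sample.

The first three conditions hold with probability $1-o(1)$, by a covering argument and union bounds. For the fourth, consider the $2B$ counts of the two samples in the needles. Up to $o(1)$ in total variation, they are independent Poisson variables whose means lie between positive constants independent of $B$. So condition 4 fails with probability at most $(1-c)^B+o(1)$. Fix $B$ so that $\mathbb P(\mathcal A)>1-1/j$ for large $n$.

The purpose of the plateau is to make the $p$-sample determine a function of $\mathcal H$ accurately even on a needle that the sample misses. The argument uses norming sets, as in scattered data approximation [We].

**Lemma 12.** *On $\mathcal A$, if $\|h\|_{\mathcal H}\lesssim1$ and $\max_i|h(\iota_n(x_i))|\lesssim\eta^4$, then $|h\circ\iota_n|\lesssim\eta^{4/3}$ on all of $M$.*

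*Proof.* Let $v$ be holomorphic and $O(1)$ on the polydisc of radius $\varrho$, let $Q$ be $Q_*$ or $Q_0$, and fix $a>0$. We claim that
$$\max_{x_i\in Q}|v(x_i)|\lesssim n^{-a}\quad\Longrightarrow\quad\sup_U|v|\lesssim n^{-a/2}. \tag{11}$$
Take $K=\lceil a\log n/\log\varrho\rceil$. By Lemma 5(d), the Taylor polynomial of degree $K$ is within $O(n^{-a})$ of $v$ on $U$. By condition 1 and Lemma 5(b), this polynomial is $O(n^{-a})$ on $Q$. By Lemma 5(c), it is $O(16^{dK}n^{-a})=O(n^{-a/2})$ on $U$. This proves (11).

By (5), the claim applies to $v_0=h\circ\iota_0$ and to $v_1=(\partial_{\mathbf e}h)\circ\iota_0$. Taylor's formula gives
$$h\circ\iota_n=v_0+\eta\beta v_1+O(\eta^2)\qquad\text{on }M. \tag{12}$$
On $Q_*$ we have $h\circ\iota_n=v_0$ exactly, so (11) gives $|v_0|\lesssim\eta^2$ on $U$. At the points $x_i\in Q_0$, equation (12) then gives $|v_1|\lesssim\eta n^\kappa\le\eta^{2/3}$. A second use of (11) gives $|v_1|\lesssim\eta^{1/3}$ on $U$. By (12), the lemma holds on $U$.

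Outside $U$ we have $h\circ\iota_n=v_0$. In particular $|v_0(x_i)|\lesssim\eta^2$ for every $i$. The derivatives of $v_0$ of any fixed order are $O(1)$, because $\iota_0$ is fixed. Around any point of $M$ take a coordinate cube of side $C'n^{-1/(2d)}$. On it, the Taylor polynomial of $v_0$ of degree $4d\tau$ has error $O(\eta^2)$. If the constant $C'$ is large, condition 1 and Lemma 5(b) show that this polynomial is $O(\eta^2)$ on the cube. Hence $|v_0|\lesssim\eta^2$ on $M$. ∎

**Lemma 13.** *For large $n$, on $\mathcal A$, we have $\|f_{\lambda,\mathbf z}\|_2^2\gtrsim n$ simultaneously for all $\alpha\le\alpha_n$.*

*Proof.* We first show that one of the weights $f_{\lambda,\mathbf z}(x_i)$ is very large. Let $Q_l$ be a needle as in condition 4, and put
$$h(y)=\gamma(y)P(y)\prod_{1\le l'\le B,\ l'\ne l}|y-\iota_0(u_{l'})|^{2d\kappa}.$$
This is one of $B$ fixed elements of $\mathcal H$. Since $P\circ\iota_0=0$ and $\partial_{\mathbf e}P>0$ on $\iota_0(U)$, we have $P\circ\iota_n\asymp\eta\beta$ on $M$. Consequently $h\circ\iota_n$ has these properties:

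- it is nonnegative, and vanishes wherever $\beta$ does;
- it is $\asymp\eta$ on $Q_l$;
- it is $O(\eta n^{-\kappa})$ on $Q_0$ and on each of the other needles.

By conditions 3 and 4,
$$\langle\mu_{\mathbf z},h\rangle_{\mathcal H}\gtrsim\eta/n,\qquad0\le h(x_i)\lesssim\eta n^{-\kappa}\quad\text{for all }i, \tag{13}$$
and $h(x_i)=0$ unless $x_i\in Q_0\cup\dots\cup Q_B$.

Let $\tilde h=r_\lambda(\mathcal K_{\mathbf z})h$. Then $\|\tilde h\|_{\mathcal H}\lesssim1$, and (1) gives $\sum_i\tilde h(x_i)^2\lesssim n\alpha\le\eta^8$. By Lemma 12, $|\langle\mu_{\mathbf z},\tilde h\rangle_{\mathcal H}|\lesssim\eta^{4/3}=o(\eta/n)$. Therefore
$$\frac1n\sum_if_{\lambda,\mathbf z}(x_i)h(x_i)=\langle\mathcal K_{\mathbf z}f_{\lambda,\mathbf z},h\rangle_{\mathcal H}=\langle\mu_{\mathbf z},h-\tilde h\rangle_{\mathcal H}\gtrsim\eta/n .$$
Comparing with (13), we find a cube $Q\in\{Q_0,\dots,Q_B\}$ and a point $x_i\in Q$ with
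$$|f_{\lambda,\mathbf z}(x_i)|\gtrsim n^{\kappa-1}. \tag{14}$$

It remains to rule out that (14) is an extremely narrow spike. By condition 2, the points $y_i=\iota_n(x_i)$ are $cn^{-3}$-separated. The functions
$$\ell_i(y)=\frac{\gamma(y)}{\gamma(y_i)}\prod_{i'\ne i}\frac{(y-y_{i'})\cdot(y_i-y_{i'})}{|y_i-y_{i'}|^2}$$
satisfy $\ell_i(y_{i'})=\delta_{ii'}$, and $\|\ell_i\|_{\mathcal H}\le e^{Cn\log n}$ by (6). Any $f$ in the span of the $k_{x_i}$ is the orthogonal projection of $\sum_if(x_i)\ell_i$ onto that span. Hence the nonzero eigenvalues of $\mathcal K_{\mathbf z}$ are at least $e^{-C'n\log n}$. Since $g_\lambda(0)=0$ and $g_\lambda(\sigma)\le1/\sigma$, it follows that
$$\|f_{\lambda,\mathbf z}\|_{\mathcal H}\le e^{C'n\log n}\qquad\text{for every }\lambda\ge0 .$$

On $Q$, the map $\iota_n$ is $\iota_0$ plus a constant vector. By (5) and Lemma 5(d), $f_{\lambda,\mathbf z}\circ\iota_n$ is thus within 1, on $Q$, of a polynomial $F$ of degree $n^2$ in the chart coordinates. By (14) and the second inequality of Lemma 5(a),
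$$\frac1{|Q|}\int_QF^2\gtrsim n^{-4d}\,n^{2\kappa-2}=n^2 .$$
Since $|Q|\ge1/n$, we conclude that $\|f_{\lambda,\mathbf z}\|_2^2\gtrsim n$. ∎

Because $\|q_n\|_2\le3/2$, Lemmas 11 and 13 together show that, on $\mathcal A$,
$$\min_{\lambda\in[0,\infty]}\|f_{\lambda,\mathbf z}-q_n\|_2^2\ge c\,(\log\log n/\log n)^{2s}$$
for all large $n$, with $c>0$ independent of $n$. Choose such an $n\ge j$ with $\varepsilon_n<c$. Then $(\iota_n,q_n)\in\mathcal G_j$. So $\mathcal G_j$ is dense, and Theorem 4 is proved. ∎

## References

- [ABRN] J. Altschuler, F. Bach, A. Rudi, J. Niles-Weed. Massively scalable Sinkhorn distances via the Nyström method. *NeurIPS*, 2019.
- [AP] J. Altschuler, P. Parrilo. Kernel approximation on algebraic varieties. arXiv:2106.02755.
- [BBLT] L. Bos, A. Brudnyi, N. Levenberg, V. Totik. Tangential Markov inequalities on transcendental curves. *Constr. Approx.* 19, 2003.
- [BCR] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
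- [Be] M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. *COLT*, 2018.
- [BLMT] L. Bos, N. Levenberg, P. Milman, B. A. Taylor. Tangential Markov inequalities characterize algebraic submanifolds of $\mathbb R^N$. *Indiana Univ. Math. J.* 44, 1995.
- [DF] K. Diederich, J. E. Fornæss. A smooth curve in $\mathbb C^2$ which is not a pluripolar set. *Duke Math. J.* 49, 1982.
- [DL] P. Dommel, R. Lakshmanan. Uniform convergence for Gaussian kernel ridge regression. arXiv:2508.11274.
- [FS] S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21, 2020.
- [HM] H. Holzmann, A. Meister. Local polynomial density ratio estimation. arXiv:2609.38412.
- [HS] T. Hamm, I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.* 49, 2021.
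- [KO] T. Karvonen, C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974.
- [Kp] S. Kpotufe. Lipschitz density-ratios, structured data, and data-driven tuning. *AISTATS*, 2017.
- [KSS] T. Kanamori, T. Suzuki, M. Sugiyama. Statistical analysis of kernel-based least-squares density-ratio estimation. *Mach. Learn.* 86, 2012.
- [LFSG] R.-R. Liu, J. Fan, L. Shi, Z.-C. Guo. Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725.
- [LR] H. Lin, M. Reimherr. Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870.
- [LSY] G. Lei, L. Shi, X. Yuan. High-order Gaussian approximation of Besov functions on manifolds. arXiv:2610.27022.
- [Mi] S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.
- [NZP] D. H. Nguyen, W. Zellinger, S. Pereverzyev. On regularized Radon–Nikodym differentiation. *JMLR* 25, 2024.
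- [PBV] E. Pauwels, F. Bach, J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*, 2018.
- [QB] Q. Que, M. Belkin. Inverse density as an inverse problem: the Fredholm equation approach. arXiv:1304.5575.
- [SHS] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory* 52, 2006.
- [SZ] S. Smale, D.-X. Zhou. Estimating the approximation error in learning theory. *Anal. Appl.* 1, 2003.
- [Ta] M. E. Taylor. *Partial Differential Equations I*. Springer, 1996.
- [Tr] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
- [Ts] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- [We] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
- [YD] Y. Yang, D. B. Dunson. Bayesian manifold regression. arXiv:1305.0617.
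- [YZ] G.-B. Ye, D.-X. Zhou. Learning and approximation by Gaussians on Riemannian manifolds. *Adv. Comput. Math.* 29, 2008.
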